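# Evaluating Profit Reallocation with Continuous, Possibly Negative Valuations Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profit reallocation mechanism (PRM) shares the payment for each resale of data among the earlier owners. Before adopting one, a platform would like to know how much trade, welfare and revenue it generates. For tree markets with continuous, log-Lipschitz valuations, Ma, Xin, Li, Zheng and Deng give a fully polynomial-time approximation scheme (FPTAS) for *approximate* equilibria. Whether the outcome of an *exact* equilibrium can be approximated as efficiently was not known.

We prove that it cannot, with no complexity assumption. Consider budget-balanced PRMs and valuations in $[-10,2]$ with strictly positive, piecewise polynomial densities and a fixed log-Lipschitz constant. It is EXPTIME-hard to tell whether equilibrium welfare, transaction volume and the originator's revenue are all at least $1$ or all at most $2^{-N}$, where $N$ is the number of players. It is also EXPTIME-hard to tell whether the PRM yields more welfare than no reallocation. In contrast, the FPTAS does approximate the originator's exact revenue when nothing is reallocated, or when valuations are nonnegative and shares are *proportional*. Without proportionality, estimating that revenue is NP-hard even for nonnegative valuations on a chain.

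## 1 Introduction

Data can be refined and resold many times, and much of its value may arise far from its source. Profit reallocation returns some of that value to upstream owners [2, 3]. Ma et al. [1] model it as a posted-price game on a tree, in which a player's valuation is her benefit minus her processing cost and may be negative. They compute exact equilibria for finite supports and $\varepsilon$-approximate equilibria for continuous, log-Lipschitz valuations. Under positivity and homogeneity, they also show that every budget-balanced PRM weakly improves welfare over the baseline, which reallocates nothing.

The stated purpose of their algorithms is to make every PRM evaluable. For continuous valuations, a step is missing. The FPTAS makes each player nearly best-respond, but it does not claim that the resulting welfare or revenue is near its equilibrium value. Under a PRM, two prices that are almost equally good for a seller may be very different for the ancestors who share her income.

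We show that no efficient algorithm supplies this step, even on instances that satisfy all hypotheses of the FPTAS with absolute constants. Our contributions are as follows.

- **An unconditional lower bound (Theorem 1).** With continuous valuations of both signs, estimating the welfare, volume or originator's revenue of a budget-balanced PRM is EXPTIME-hard. Deterministic algorithms need time $2^{n^{\Omega(1)}}$ on infinitely many inputs of length $n$.
- **Hardness of comparison (Theorem 1).** On the same class, deciding whether a PRM beats the baseline is EXPTIME-hard. Thus no efficient test identifies the markets to which the welfare guarantee of [1] extends.
- **A case where the FPTAS can be strengthened (Theorem 2).** Approximate equilibria have nearly exact thresholds and originator's revenue under the baseline, and under proportional PRMs with nonnegative valuations. Proportionality cannot simply be dropped unless P = NP (Proposition 1).

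The main tool is a single sale that composes two functions. One function is stored in the buyer's willingness to pay, and the other in the royalties that the buyer will generate. The seller's optimal price selects an argument of the second function according to the first. The sale uses only one copy of the downstream market, so polynomially many sales carry out exponentially many steps of a computation.

The lower bound is a worst-case statement, and its instances rely on exact cancellations. It does not contradict any theorem of [1].

## 2 Related Work

**Profit reallocation.** Xin et al. [3] introduce the fixed-ratio mechanism TBDS. General PRMs are studied on chains in [2] and on trees in [1]. These two papers are the closest to ours. Both give an FPTAS for approximate equilibria, and neither proves a lower bound. We know of no earlier lower bound for evaluating a given PRM.

**Weak and strong approximation.** Etessami and Yannakakis [4] develop the complexity theory that distinguishes almost satisfying the equilibrium conditions from being close to an equilibrium. The latter task is FIXP-complete for Nash equilibria with three or more players, and related results cover extensive-form refinements [5] and Hylland–Zeckhauser markets [6]. Those problems are solvable in polynomial space, so no superpolynomial lower bound is known for them. In our setting the two tasks are provably separated.

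**Techniques.** Repeated squaring without duplication is a classical source of exponential lower bounds [7, 8]. Storing a tape in the digits of a real number is also standard [9], and Boker et al. [10] connect discounted digit sums to Cantor sets and piecewise affine maps. We use these ideas, together with the quadratic B-spline and the Green's function of the second derivative. Our contribution is to realize them through equilibrium prices. Proportionality is the analogue for royalties of Strotz's time-consistent discounting [11].

## 3 Model

### 3.1 Game and Solution Concept

We follow [1]. There are $N$ players on a tree whose root $r$ owns the data. The valuation $v_j$ has density $f_j(\cdot\mid v_i)$ given the valuation of $j$'s parent $i$, and valuations form a Markov process down the tree. In *trade $j$*, player $i$ posts a price $p_j(v_i)\ge0$. Player $j$ accepts if her *threshold* $s_j(v_j)$ is at least this price. The trade occurs if $j$ accepts and $i$ has the data.

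A PRM pays each strict ancestor $k$ of $m$ a share $\pi(m,k)\ge0$ of the payment in trade $m$, with $\sum_k\pi(m,k)\le1$. It is *budget-balanced* if equality always holds. The *baseline* pays everything to the direct seller. A player who obtains the data has utility equal to her valuation, minus her payment, plus her receipts.

Let $\mathrm{Desc}(j)$ be the set of strict descendants of $j$. For $m\in\mathrm{Desc}(j)$, the *payment function* $P_{m|j}(v)$ is the expected payment in trade $m$, given that $j$ has the data and $v_j=v$. For $k$ equal to $j$ or an ancestor of $j$, put
$$D_{j,k}=\sum_{m\in\mathrm{Desc}(j)}\pi(m,k)P_{m|j}.$$
The gain of $i$ from offering price $p$ to her child $j$ is
$$G_i^{(j)}(v,p)=\int \mathbf 1\{s_j(w)\ge p\}\,\big(\pi(j,i)p+D_{j,i}(w)\big)\,f_j(w\mid v)\,dw. \tag{1}$$
Let $s_i^\dagger(v)=v+\sum_j\max_{p\ge0}G_i^{(j)}(v,p)$, where the sum is over children.

An *equilibrium* is a profile in which each price maximizes (1) and each $s_i$ equals $s_i^\dagger$. Then $s_i(v)=v+D_{i,i}(v)$. These are the simplified perfect Bayesian equilibria of [1], which always exist. We allow sellers to break ties arbitrarily. In an *$\varepsilon$-approximate equilibrium*, both conditions hold up to $\varepsilon\max\{1,s_i^\dagger(v)\}$ for all $i$ and $v$.

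We write $\mathrm{SW}$ for the expected sum of utilities and $\mathrm{TV}$ for the expected number of trades. The originator's revenue is $\mathrm{Rev}=\mathbb E[D_{r,r}(v_r)]$.

**Fact 1.** *Suppose valuations are at most $R$, where $R\ge0$. In equilibrium, $D_{j,k}\le R\,|\mathrm{Desc}(j)|$ and $\mathrm{SW}\ge\mathbb E[v_r]+\mathrm{Rev}$. Under budget balance, $\mathrm{SW}$ is the expected total valuation of the players who have the data.*

Indeed, a buyer $m$ who accepts price $p$ has expected utility $s_m(v_m)-p\ge0$. So in expectation the players in $\mathrm{Desc}(j)$ pay out at most the value they realize. Under budget balance, all transfers cancel.

### 3.2 Input Representation

A density is *$K_0$-log-Lipschitz* if $|\log f(w\mid v)-\log f(w\mid v')|\le K_0|v-v'|$ for all $w,v,v'$. For such densities on a fixed interval, [1, Theorem 2] computes an $\varepsilon$-approximate equilibrium in time polynomial in $N$, $1/\varepsilon$ and $K_0$.

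Let $V=[-10,2]$. A density on $V$ is *mild* if it is strictly positive, $1000$-log-Lipschitz, and piecewise a rational polynomial of degree at most $8$ in $(v,w)$. The pieces are rational polygons. A *mild market* is a tree with mild densities and a rational PRM. The input lists all pieces, coefficients and shares in binary, so the FPTAS applies.

## 4 Hardness of Evaluation

Let $\mathrm{SW}^0$ denote welfare under the baseline.

**Theorem 1.** *Given a mild market with a budget-balanced PRM, it is EXPTIME-hard to distinguish the following cases. In each case, the inequalities hold for all equilibria of the two mechanisms.*

- *Yes: $\mathrm{Rev}$, $\mathrm{TV}$ and $\mathrm{SW}$ are at least $1$, and $\mathrm{SW}\ge \mathrm{SW}^0+1$.*
- *No: $\mathrm{Rev}$, $\mathrm{TV}$ and $\mathrm{SW}$ lie in $[0,2^{-N}]$, while $\mathrm{SW}^0\ge1$.*

Applying the reduction to a language given by the time hierarchy theorem yields the following.

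**Corollary 1.** *There is $c>0$ such that every deterministic algorithm estimating $\mathrm{Rev}$, $\mathrm{TV}$ or $\mathrm{SW}$ within $1/3$ on mild markets takes at least $2^{n^c}$ steps on infinitely many inputs, where $n$ is the input length.*

We state the lemmas first and prove the theorem in Section 4.4. The lemmas are proved in Appendix A.

### 4.1 Modules

We build the market from the leaves upward. Shares are *admissible* if $\pi(m,k)\le2^{-\mathrm{dist}(k,m)}$, which ensures budget feasibility.

A *uniform leaf* is a leaf whose valuation is uniform on $V$, independently of its parent. Its seller will always have a positive share of its payment. Trade $u$ with seller $j$ is *free* if $\pi(u,j)=0$ and $j$ has a positive share in a uniform leaf that is a child of $u$.

**Fact 2.** *A uniform leaf is offered price $1$ and has payment function $1/12$ at its parent. In a free trade $u$, the accepting types are $\{s_u\ge0\}$, up to a null set.*

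The first claim follows by maximizing $p(2-p)/12$. For the second, the factor $D_{u,j}f_u$ in (1) is positive and does not depend on the price.

A function on $V$ is *explicit* if it is continuous and piecewise polynomial of degree at most $8$, with rational coefficients and breakpoints. It is *tame* if it is also $10$-Lipschitz with values in $[0.01,0.99]$.

**Definition 1 (Module).** A *module* is a tree with a top player $j$, together with mild densities and admissible shares for all other players, such that:

1. Some child of $j$ is a uniform leaf. Every child $u$ that is not a uniform leaf has one as a child, and $\Pr[s_u(v_u)\ge0\mid v_j=v]$ is explicit.
2. When $j$'s trades with these other children are free, the payment functions $P_{m|j}$ of all non-free trades are the same in every equilibrium.

The module *supplies* $F$ if $F$ is a combination of these payment functions with known nonnegative rational weights.

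By Fact 2, supplied functions do not depend on $j$'s particular shares or on the shares of her ancestors. So we can *glue* modules by identifying their tops, and the result supplies all nonnegative rational combinations of what they supply. Every module supplies the constant $1$.

**Lemma 1 (Thresholds).** *Let a module with top $j$ supply $F$. Let $\psi$ be explicit, and let $s^0(v)$ be $v+1$, $v+10$ or $(v+1)_+$. For every sufficiently small rational $\eta>0$, we can add $961$ players below $j$ and give $j$ admissible shares so that*
$$s_j=s^0+\eta(F+\psi).$$
*The supplied functions are unchanged.*

**Lemma 2 (Transport).** *Each of the following operations turns a module into a new one with $O(1)$ more players.*

*(a) If the old module supplies a constant $c$ and $\phi$ is tame, the new one supplies $c\phi$.*

*(b) If the old module supplies $F$ and $f$ is mild, the new one supplies $\int F(w)f(w\mid\cdot)\,dw$.*

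*(c) Suppose the shares of the old top $j$ have been fixed. Let $D$ be a nonnegative rational combination of payment functions at $j$ of non-free trades, and let $f,f'$ be mild. Suppose that for almost every $v$,*
$$p\mapsto\int\mathbf 1\{s_j(w)\ge p\}\,(p+D(w))\,f(w\mid v)\,dw \tag{2}$$
*has a unique maximizer $p(v)\ge0$. For each supplied $F$, put*
$$F^\uparrow(v)=\int\mathbf 1\{s_j(w)\ge p(v)\}F(w)f(w\mid v)\,dw.$$
*The new module supplies $\int F^\uparrow(w) f'(w\mid\cdot)\,dw$ for all such $F$. It also supplies $\int p(w)1^\uparrow(w)f'(w\mid\cdot)\,dw$.*

We need numbers too small to write in binary. A *monomial* is obtained from $1$ by steps $c\mapsto\gamma c^2$ with rational $\gamma\in(0,1]$, and it is described by the list of these $\gamma$. Products of monomials are monomials, and $\gamma^e$ needs $O(\log e)$ steps. A *succinct number* is a rational linear combination of monomials. A *succinct function* is a sum of terms $c\phi$ with $c$ a monomial and $\phi$ explicit.

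**Lemma 3 (Succinct Numbers).** *In polynomial time we can construct a module that supplies (a) any given succinct number $c\ge0$, or (b) $a+F$ for some rational $a$, where $F$ is any given succinct function.*

### 4.2 Composition by a Single Sale

Let $x(v)\in[0,1]$ be the distance from $v$ to the nearest even integer. Define the *control blocks* $C_b=[b-10,b-9]$ for $b=0,1,2,3$, and the *data blocks* $B_\ell=[\ell-6,\ell-5]$ for $\ell=0,1,2$. Their unions are $C$ and $B$. For a union of blocks $Y$, let $[g]_Y(v)$ equal $g(x(v))$ on $Y$ and $0$ elsewhere.

For a finite set $A$ and $\Delta>0$, write
$$g_{A,\Delta}(x)=\sum_{a\in A}g\Big(\frac{x-a}{\Delta}\Big),$$
where functions are extended by zero. Put $I_\lambda=[\lambda-\frac52,\frac{29-2\lambda}{4}]$.

**Definition 2 (Pulse Train).** Let $A$ be nonempty, and let the intervals $a+\Delta[-3,8]$, $a\in A$, be disjoint subsets of $[\frac15,\frac45]$. A continuous function $H$ is a *pulse train on $(A,\Delta)$* if it vanishes outside these intervals, $|H|\le7$, and
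$$\{H\ge\lambda\}=\bigcup_{a\in A}(a+\Delta I_\lambda)\qquad\text{for all }\lambda\in[1,5].$$

**Lemma 4 (Composition).** *Let $H$ be a pulse train on $(A,\Delta)$, and let $\mu=|A|\Delta$. Suppose a module supplies $d+\kappa[H]_C$, where $d$ is a succinct number and $\kappa,\Delta,\mu$ are monomials. Put*
$$Q=96+279\mu-18\mu^2+\tfrac{41}{8}\mu\Delta^2.$$
*By adding a number of players polynomial in the descriptions of $d,\kappa,\Delta,\mu$, we obtain one new module with the following properties. For every constant $e$ and every $C^3$ function $g$ with support inside $(0,1)$:*

*(a) if the old module supplies $e+[g''']_{B_1}$, the new one supplies $Qe+\Delta^2[g_{A,\Delta}]_C$;*

*(b) if the old module supplies $e+[g''']_{B_2}$, the new one supplies $Qe+\Delta^2[g_{A,\Delta}]_{B_1}$.*

*Proof sketch.* On the four control blocks, the buyer's threshold consists of four vertically shifted copies of $H$. Her density takes a third difference of these copies and integrates it twice. This leaves a small bump in demand, whose location depends on the seller's position within a pulse. Royalties cancel the remaining dependence of the gain on the price, so a seller at $a+\Delta z$, with $z\in[0,1]$, posts a price proportional to $z$. That price cuts the data blocks at $z$ and reads $g''(z)$. The next trade integrates twice more.

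### 4.3 Encoding a Computation

Given a pulse train $H_1$ on $(A_1,\delta)$, define
$$H_{T+1}=(H_T)_{A_1,\delta},\qquad A_{T+1}=A_1+\delta A_T.$$
By induction, $H_T$ is a pulse train on $(A_T,\delta^T)$, $|A_T|=|A_1|^T$, and
$$(H_{T'})_{A_T,\delta^T}=H_{T+T'}. \tag{3}$$

**Lemma 5 (Encoding).** *Fix a language in EXPTIME. From an input word we can compute in polynomial time an integer $L$ in binary, rationals $\delta,x_0\in(0,1)$, and a $C^6$ pulse train $H_1$ on a pair $(A_1,\delta)$ with $|A_1|$ known, such that:*

1. *$[H_1]_C$, $[H_1''']_{B_1}$ and $[H_1^{(6)}]_{B_2}$ are succinct functions;*
2. *for all $T\ge L^2$, we have $H_T(x_0)\ge1$ if the word is in the language, and $H_T(x_0)=0$ otherwise.*

### 4.4 The Reduction

*Proof of Theorem 1.* Take the objects from Lemma 5.

**Step 1: Iteration.** Say that a module has *type $(T,T')$* if it supplies
$$d+\kappa[H_T]_C\qquad\text{and}\qquad d'+\kappa'[H_{T'}''']_{B_1},$$
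where $d,d'$ are succinct numbers and $\kappa,\kappa'$ are powers of $\delta$. Lemma 3 gives a module of type $(1,1)$.

Given a module of type $(T,T')$, glue on a fresh module that supplies $e+[H_1^{(6)}]_{B_2}$ with $e$ rational. Apply Lemma 4 with $H=H_T$, $\Delta=\delta^T$ and $\mu=(|A_1|\delta)^T$. Take $g=\kappa'H_{T'}$ in (a) and $g=H_1'''$ in (b). By (3), the new module supplies
$$Qd'+\kappa'\delta^{2T}[H_{T+T'}]_C\qquad\text{and}\qquad Qe+\delta^{5T}[H_{T+1}''']_{B_1}.$$
So it has type $(T+T',T+1)$.

The indices grow at least as fast as the Fibonacci numbers, and we reach $T'\ge L^2$ in $O(\log L)$ rounds. Each additive constant is a rational times at most two factors of the form $Q$, and all exponents have $O(\log L)$ bits. Each round therefore adds polynomially many players.

**Step 2: Reading the answer.** Let $\phi(y)=\frac12(x_0-y)_+^2$. We have $\int_0^1H_{T'}'''=0$, and Taylor's formula gives $\int_0^1\phi H_{T'}'''=H_{T'}(x_0)$. Apply Lemma 2(b) with the density $\frac1{12}(1+[\phi]_{B_1}-[\phi]_{B_0})$. The result supplies the constant $12d'+\kappa'H_{T'}(x_0)$. After gluing on a module from Lemma 3(b), it supplies
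$$F=a+\kappa'\big(H_{T'}(x_0)-\tfrac12\big)$$
for some rational $a$. Call its top $j$.

Attach to $j$ another $132$ uniform leaves and $M$ *pairs*. A pair consists of a child with an independent uniform valuation and one uniform leaf below her, in which her share is $\frac12$. Take $M=300N_0$, where $N_0$ is the number of players of the final market outside the pairs. Lemma 1 with $\psi=-a$ now gives
$$s_j(v)=(v+1)_++\zeta,\qquad \zeta=\eta\kappa'\big(H_{T'}(x_0)-\tfrac12\big).$$

Place the root $r$ above $j$. Give $v_r$ density $\frac1{60}$ on $[-10,0)$ and $\frac5{12}$ on $[0,2]$, so that $\mathbb E[v_r]=0$. Independently, let $v_j$ have mass $\nu=2^{-N}/(2N)$ spread uniformly on $[-1,2]$, and the remaining mass spread uniformly on $[-10,-1)$. Assign every unallocated share to $r$. The market is mild and budget-balanced. Its encoding has polynomial length by Appendix A.6.

**Step 3: The word is rejected.** Here $\zeta<0$, so $j$ buys with probability at most $\nu$. Hence $\mathrm{TV}\le N\nu$, and Fact 1 gives $0\le\mathrm{Rev}\le\mathrm{SW}\le2N\nu=2^{-N}$. Under the baseline, the $132$ leaves ensure $s_j(v)\ge v+11\ge1$. The root then earns at least $1$, so $\mathrm{SW}^0\ge1$.

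**Step 4: The word is accepted.** Here $0<\zeta<7$. The root receives at least half of the payments of the $132$ leaves, so price $\zeta$ earns her more than $5$. By Fact 1, any higher price earns at most $\nu(10+2N)<1$. Thus $j$ always buys, and $\mathrm{Rev},\mathrm{TV},\mathrm{SW}\ge1$.

It remains to compare with the baseline. A uniform leaf realizes expected value $\frac18$ once its parent has the data. Under our PRM, the upper player of a pair has a free trade and buys when her valuation is at least $-\frac1{24}$. Under the baseline, she is offered $\frac{25}{24}$ and buys when her valuation is at least $\frac{23}{24}$. Given that $j$ has the data, a pair realizes positive expected value under both mechanisms, and the difference is
$$\frac1{12}\int_{-1/24}^{23/24}\Big(w+\frac18\Big)dw=\frac7{144}.$$
Every other player realizes a value in $[-10,2]$. Therefore $\mathrm{SW}-\mathrm{SW}^0\ge\frac7{144}M-12N_0\ge1$. ∎

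## 5 Evaluation under Proportional Mechanisms

In the reduction, different ancestors weigh downstream trades differently. We now consider mechanisms under which they agree up to scale.

**Definition 3 (Proportional PRM).** A PRM is *proportional* if for each player $j$ with parent $i$ there is $\rho_j\in[0,1]$ with $\pi(m,i)=\rho_j\pi(m,j)$ for all $m\in\mathrm{Desc}(j)$.

The three model-independent mechanisms tested in [1] are proportional. The baseline has $\rho_j=0$, the equal split AVE has $\rho_j=1$, and TBDS with ratio $\frac12$ has $\rho_j\in\{\frac12,1\}$.

**Theorem 2.** *Let valuations lie in $[-R,R]$ with $R\ge1$. Suppose that $\pi$ is the baseline, or that $\pi$ is proportional and valuations are nonnegative. Let $\varepsilon\le1/(2N^3)$. Then any $\varepsilon$-approximate equilibrium and any exact equilibrium differ by at most $4N^4R\varepsilon$ in every threshold and in $\mathrm{Rev}$.*

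In equilibrium, $\mathrm{Rev}=\mathbb E[s_r(v_r)-v_r]$. So for log-Lipschitz densities, the FPTAS of [1] approximates exact revenue in these two cases. Nonnegativity alone is not enough.

**Proposition 1.** *Estimating $\mathrm{Rev}$ within $1/25$ for a budget-feasible PRM is NP-hard, even on a chain with valuations in $[0,1]$ and piecewise linear, $1$-log-Lipschitz densities.*

Both proofs are in Appendix A.

## 6 Conclusion

With continuous valuations of both signs, approximate equilibria of a PRM can be found in polynomial time, while estimating its exact equilibrium performance is EXPTIME-hard. Proportional shares and nonnegative valuations make the originator's revenue tractable again. We leave open a matching upper bound for Theorem 1, whether EXPTIME-hardness holds for positive valuations, and the complexity of estimating welfare under proportional mechanisms.

## Appendix A: Omitted Proofs

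### A.1 Proof of Lemma 1: Thresholds

For tame $\phi$, let $f^\phi(w\mid v)$ equal $\phi(v)/3$ on $[-1,2]$ and $(1-\phi(v))/9$ on $[-10,-1)$. This density is mild.

For each child $u$ of $j$, select one uniform leaf, either $u$ itself or a child of $u$. The sum $E$ of the payment functions at $j$ of the selected leaves is explicit. Give $j$ shares equal to $\eta$ times the weights of $E+F$. For small $\eta$ they are admissible. They are positive on her uniform leaves, make her other trades free, and earn her $\eta(E+F)$.

Put
$$\phi(v)=\big(s^0(v)-v+\eta(\psi(v)-E(v))\big)/20.$$
Since $s^0(v)-v$ is $1$-Lipschitz with values in $[1,10]$, the function $\phi$ is tame for small $\eta$. Add a child $u$ with density $f^\phi$, and add $960$ uniform leaves below $u$. In each leaf give $u$ the share $\frac1{80}$ and $j$ the share $\frac14$. Then $s_u(w)=w+1$, trade $u$ is free, and $j$ gains $20\phi$. Hence $s_j=v+\eta(E+F)+20\phi=s^0+\eta(F+\psi)$. ∎

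### A.2 Proof of Lemma 2: Transport

Every new top is given a uniform leaf.

For (a), set $s_j(w)=w+1$ by Lemma 1. Place a new top above $j$, and give $j$ the density $f^\phi$. The free trade succeeds with probability $\phi(v)$. For (b), set $s_j(w)=w+10$ and give $j$ the density $f$. Now all types accept.

For (c), place a seller $i$ above $j$, and give $j$ the density $f$. For a small $\eta'>0$, let $\pi(j,i)=\eta'$, and let $i$'s shares in $\mathrm{Desc}(j)$ be $\eta'$ times the weights of $D$. Her gain is then $\eta'$ times (2). Also give her $240$ uniform leaves with share $\frac12$, so that $s_i(v)\ge v+10\ge0$. Place a new top above $i$, and give $i$ the density $f'$. Almost all types of $i$ accept this free trade. The payment functions at the new top are therefore the stated integrals, which ties on a null set do not affect. ∎

### A.3 Proof of Lemma 3: Succinct Numbers

In this proof, Lemma 2(c) is always used with uniform $f$ and $f'$.

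**Removing an offset.** Suppose a module supplies a constant $a+c$, with $a$ rational and $c\ge0$. Set $s_j(w)=(w+1)_++\eta c$, and apply Lemma 2(c) with $D=2$. A price $p\le\eta c$ yields $p+2$. A higher price yields at most $(5+\eta c)/4<\eta c+2$. So the price is $\eta c$ and everyone accepts. The new module supplies $\eta c$, and hence $c$.

**Squaring and negation.** Suppose a module supplies $c\in[0,1]$. Glue on a module that supplies $F(w)=1+8(-w)_+$, which exists by Lemma 2(a) because $F/100$ is tame. Set $s_j(w)=w+1$ and apply Lemma 2(c) with $D=1+c$. The seller maximizes $(p+1+c)(3-p)$. So $p=1-c/2$, and the types $w\ge-c/2$ accept. The new module supplies
$$12\,p\,1^\uparrow=2-\frac c2-\frac{c^2}4\qquad\text{and}\qquad 12F^\uparrow=2+\frac c2+c^2.$$
Their sum is $4+\frac34c^2$. Four times the first plus the second is $10-\frac32c$.

**Conclusion.** By squaring, removing the offset and scaling, each step $c\mapsto\gamma c^2$ costs $O(1)$ players. Thus we can supply both $c$ and $10-\frac32c$ for any monomial $c$. Gluing supplies any succinct number plus a rational offset, and removing the offset proves (a).

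For (b), take each term $c\phi$ of $F$ and choose an integer $k$ for which $\frac12+\phi/k$ is tame. Lemma 2(a) supplies $c\phi+ck/2$. The sum over all terms is $F+c^*$ for a succinct number $c^*$. Glue on a module that supplies $a-c^*$ for some rational $a$. ∎

### A.4 Proof of Lemma 4: Composition

Let $j$ be the old top. Define
$$\omega(x)=\min\{1,5x,5-5x\},\qquad \Gamma(x,y)=\min\{x,y\}-xy,\qquad(\alpha_0,\dots,\alpha_3)=(1,-3,3,-1).$$
If $\phi'$ is Lipschitz and $\phi(0)=\phi(1)=0$, integration by parts gives
$$\int_0^1\Gamma(x,y)\phi''(y)\,dy=-\phi(x). \tag{4}$$

**Step 1: The buyer.** Write $y=x(w)$. Let $h(w)$ equal $-(b+1)\omega(y)$ on $C_b$, $y$ on $B$, and $1$ on $[-3,2]$. This function is explicit. Let
$$\vartheta(y)=\tfrac13\big(8-6y+\mu(21-12y)+\tfrac34\Delta^2\big).$$
Let $\Theta$ be the continuous function on $V$ that equals $\frac12$ on $[-10,-6.2]$, is linear on $[-6.2,-6]$, equals $\vartheta(y)$ on $B$, and is constant on $[-3,2]$.

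The function $\Theta$ is affine in the parameters $(\mu,\Delta^2)$. At the parameter values $(0,0)$, $(1,0)$ and $(0,1)$, the function $\Theta/20$ is tame. So $\kappa\Theta/20$ is a combination of three tame functions, with the nonnegative succinct coefficients $\kappa(1-\mu-\Delta^2)$, $\kappa\mu$ and $\kappa\Delta^2$. By Lemmas 3 and 2(a), we can glue on modules that supply $\kappa\Theta$ and $a-d+\kappa h$, with $a$ rational.

Let $\chi(w)=(1-|w+2|)_+$. Apply Lemma 1 with $\eta\le\frac16$ and
$$s^0=(w+1)_+,\qquad F=a+\kappa([H]_C+h),\qquad \psi=-a-\tfrac1{12}(3+\chi/2)^2.$$

Then attach one more child to $j$. Her density is $\frac1{12}$ times $1-\chi(v_j)/9$ on $[-10,-1)$, $1$ on $[-1,1]$, and $1+\chi(v_j)$ on $(1,2]$. She has $24$ uniform leaves with share $\frac12$, so her threshold is her valuation plus $1$. Give $j$ the share $\eta$ in this child's trade and $3\eta/2$ in each of the $24$ leaves.

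Player $j$'s gain from this child is $\frac\eta{12}(p+3)(3+\chi-p)$ for $p\le2$, and it is nonincreasing for $p\ge2$. So $j$ posts $\chi/2$ and gains $\frac\eta{12}(3+\chi/2)^2$. This trade has payment function $Y=\chi(6+\chi)/48$, which vanishes outside $[-3,-1]$ and satisfies $\int Y\ge\frac18$. Altogether,
$$s_j(w)=(w+1)_++\xi\,\big([H]_C(w)+h(w)\big),\qquad \xi=\eta\kappa. \tag{5}$$

**Step 2: The sale.** We apply Lemma 2(c) with $D=\xi\Theta+1000Y$ and the following densities, where $x=x(v)$ and $y=x(w)$:
$$12f(w\mid v)=\begin{cases}1-\alpha_b\Gamma(x,y),& v\in B,\ w\in C_b,\\ 1+\omega(x)\big(\mathbf 1\{\ell=\beta\}-\frac13\big),& v\in B_\beta,\ w\in B_\ell,\\ 1,&\text{otherwise,}\end{cases}$$
$$12f'(w\mid v)=\begin{cases}1+\Gamma(x,y)\big(\mathbf 1_{B_1}(w)-\mathbf 1_{B_0}(w)\big),& v\in C,\\ 1+\Gamma(x,y)\big(\mathbf 1_{B_2}(w)-\mathbf 1_{B_0}(w)\big),& v\in B_1,\\ 1,&\text{otherwise.}\end{cases}$$
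Both densities integrate to $1$. The right-hand sides are at least $\frac14$. They are $4$-Lipschitz in $v$, including across blocks, because $\Gamma$ and $\omega$ vanish at $x\in\{0,1\}$. So both densities are mild.

Any price above $\xi$ is strictly worse than $\xi$. It loses the types in $[-3,-1]$, who contribute at least $1000/96$ to (2) through $D$, and its expected payment is at most $\sup s_j\le7$. So write $p=\xi u$ with $u\in[0,1]$. By (5), the accepting types are, up to a null set:

- all of $[-3,2]$;
- those in $B$ with $y\ge u$;
- those in $C_b$ with $H(y)\ge u+b+1$, all of whom have $\Theta=\frac12$.

**Step 3: The seller's objective.** Let $\Psi(t)=\frac12\sum_b\alpha_b(t+\frac32-b)_+^2$. This B-spline equals $\frac34-t^2$ for $|t|\le\frac12$, equals $\frac12(\frac32-|t|)^2$ for $\frac12\le|t|\le\frac32$, and vanishes elsewhere. Put
$$\Phi_u(z)=\Psi(z-u)+\tfrac14\Psi(12-2z-u).$$
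Its support lies inside $(-3,8)$. Since $\sum_b\alpha_b=0$, for almost all $z$ we have
$$\Phi_u''(z)=\sum_b\alpha_b\Big(\mathbf 1\{z\ge u+b-\tfrac32\}+\mathbf 1\{12-2z\ge u+b-\tfrac32\}\Big)=\sum_b\alpha_b\mathbf 1\{z\in I_{u+b+1}\}.$$
Also $\sum_b|I_{u+b+1}|=24-6u$. Definition 2 and (4) therefore give
$$\sum_b\int_0^1\big(1-\alpha_b\Gamma(x,y)\big)\mathbf 1\{H(y)\ge u+b+1\}\,dy=\mu(24-6u)+\Delta^2(\Phi_u)_{A,\Delta}(x).$$

Put $W(v,u)=[(\Phi_u)_{A,\Delta}]_B(v)$. Up to a term independent of $u$, the objective (2) multiplied by $12/\xi$ is
$$5u+3\int_u^1(u+\vartheta(y))\,dy+\big(u+\tfrac12\big)\big(\mu(24-6u)+\Delta^2W(v,u)\big).$$
The terms without $W$ have derivative
$$8-6u+\mu(21-12u)-3\vartheta(u)=-\tfrac34\Delta^2.$$
So the seller maximizes
$$J(u)=\big(u+\tfrac12\big)\big(W(v,u)-\tfrac34\big).$$

**Step 4: The optimal price.** If $v\notin B$, or if $x$ lies in no interval $a+\Delta[-3,8]$, then $W=0$ and the maximizer is $0$. Otherwise write $x=a+\Delta z$, so that $W=\Phi_u(z)$. For $z\le4$ only the first term of $\Phi_u$ is present, and for $z\ge4$ only the second.

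- *Case $z\le0$.* The factor $\frac34-\Psi(z-u)$ is nonnegative, nondecreasing in $u$, and positive for $u>0$. The unique maximizer is $0$.
- *Case $0\le z\le1$.* We have $J\le0$, with equality only at $u=z$.
- *Case $z\ge4$.* Since $|\Psi'|\le1$, we have $J'\le-\frac9{16}+\frac38<0$. The unique maximizer is $0$.
- *Case $1<z<4$.* Put $t=z-u>0$. If $t\le\frac12$, then $J'=t(2u+1-t)>0$. If $\frac12<t<\frac32$, then $J''>0$. If $t\ge\frac32$, then $J'=-\frac34$. So the maximum is at an endpoint. For $z\le\frac32$,
$$J(1)-J(0)=\tfrac38-\tfrac32(z-1)^2-\tfrac14\big(\tfrac32-z\big)^2.$$
This is concave in $z$, positive at $z=1$ and zero at $z=\frac32$. For $z>\frac32$, we have $J(1)-J(0)=\frac32\big(\Psi(z-1)-\frac12\big)<0$.

Hence the maximizer is unique unless $z=\frac32$. It equals
$$U(z)=\begin{cases}z,&0\le z\le1,\\1,&1<z<\frac32,\\0,&\text{otherwise.}\end{cases}$$
Write $u(v)$ for the choice of a seller with valuation $v$.

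**Step 5: The output.** Twelve times the acceptance probability is
$$q(v)=8+24\mu-(3+6\mu)u(v)+\Delta^2W(v,u(v)).$$
It is the same function of $x$ on all three data blocks. We have $\int U=1$. Integrating over $[-3,0]$, $[0,1]$, $[1,\frac32]$ and $[\frac32,8]$ gives
$$\int\Phi_{U(z)}(z)\,dz=\tfrac12+\tfrac34+\tfrac13+\tfrac18=\tfrac{41}{24}.$$
Consequently,
$$\int_Vq=12(8+24\mu)+3\mu\big(-3-6\mu+\tfrac{41}{24}\Delta^2\big)=Q.$$

Now let $F=e+[g''']_{B_\ell}$ with $\ell\in\{1,2\}$. Since $g''$ vanishes outside $(0,1)$, for $v\in B$ we have
$$\int_{u(v)}^1g'''=-g''(u(v))=-\Delta^2(g_{A,\Delta})''(x).$$
Moreover, $\omega(x)=1$ wherever this is nonzero. Therefore
$$12F^\uparrow(v)=e\,q(v)-\big(\tfrac23+\mathbf 1\{\beta=\ell\}\big)\Delta^2(g_{A,\Delta})''(x)\qquad\text{for }v\in B_\beta,$$
and $12F^\uparrow=e\,q$ outside $B$.

Finally, integrate $12F^\uparrow$ against $12f'$. The constant term $1$ of $12f'$ gives $Qe$, because $(g_{A,\Delta})''$ has integral zero. The other term takes the difference between $B_1$ and $B_0$ when $v\in C$, and between $B_2$ and $B_0$ when $v\in B_1$. This difference vanishes unless the first block is $B_\ell$. In that case, (4) shows that it contributes $\Delta^2g_{A,\Delta}(x(v))$. This proves (a) and (b). ∎

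### A.5 Proof of Lemma 5: Encoding

**The computation.** Take a deterministic one-tape machine that decides the language and never moves left of its starting cell. Suppose it halts within $2^q$ steps, where $q$ is polynomial in the input length and at least that length. Let $L=2^q+4$.

Write each configuration as a row of $L+1$ symbols from $\{0,\dots,K-1\}$, where $K\ge2$. The symbol $0$ is blank, and the symbol under the head includes the state. The input starts after two blanks, every row ends in a blank, and a halting row repeats forever. Concatenate the rows into a sequence $\sigma_0\sigma_1\cdots$, and put $\tau_t=(\sigma_t,\sigma_{t+1},\sigma_{t+2})$. There is a fixed local rule with
$$\sigma_{t+L+2}=\mathrm{next}(\tau_t)\qquad\text{for all }t\ge0.$$
Call a triple *good* if it contains no rejecting state. If the machine accepts, every $\tau_t$ is good. Otherwise some $\tau_t$ with $t<L^2$ is not good.

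**The digits.** Let $\delta=1/(100K^3)$. For a triple $\tau=(\sigma,\sigma',\sigma'')$, define
$$a_\tau^0=\tfrac14+50\delta\big(\sigma K^2+\sigma'K+\sigma''-\delta(\sigma'K^2+\sigma''K)\big),$$
$$\theta_\tau=50\,\delta^L\,\mathrm{next}(\tau),\qquad a_\tau=a^0_\tau-\delta\theta_\tau.$$
Then $0\le\theta_\tau\le0.01$. Also, $a_\tau$ lies at most $\delta$ below $\frac14+50\delta(\sigma K^2+\sigma'K+\sigma'')$. So the points $a_\tau$ lie in $[\frac14-\delta,\frac34]$ and are at least $49\delta$ apart. Let $A_1=\{a_\tau:\tau\text{ good}\}$.

Put $x_t=\sum_{k\ge0}\delta^ka_{\tau_{t+k}}\in(0,1)$, so that $x_t=a_{\tau_t}+\delta x_{t+1}$. In the series for $x_0$, the terms with factors $K^2$ and $K$ telescope, and the rule cancels every $\sigma_{t+2}$ with $t\ge L$. This leaves
$$x_0=\frac1{4(1-\delta)}+50\delta\sum_{t<L}\delta^t\sigma_{t+2}.$$
Only the initial head position and the input contribute to the sum. So $x_0$ is a rational of polynomial bit length.

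**The pulses.** Let $X_0(z)=\big(\min\{z+\frac52,\frac{29}2-2z\}\big)_+$. Then $\{X_0\ge\lambda\}=I_\lambda$ for $\lambda\in[1,5]$. Convolve $X_0$ seven times with the uniform density on $[-0.01,0.01]$. The result $X$ is $C^7$ and piecewise polynomial of degree at most $8$. Define
$$H_1(x)=\sum_{\tau\text{ good}}(X+\theta_\tau X')\Big(\frac{x-a_\tau^0}{\delta}\Big).$$
This function is $C^6$. It satisfies item 1 because $\delta^L$ is a monomial.

Let $0\le\theta\le0.01$. If $z$ is farther than $0.08$ from the three corners of $X_0$, then $X(z)+\theta X'(z)=X_0(z+\theta)$. Otherwise, both sides are within $\frac12$ of the height of the nearby corner, which is $0$ or $\frac{13}2$. So the two sides have the same superlevel sets at every level in $[1,5]$. Since $(x-a_\tau^0)/\delta+\theta_\tau=(x-a_\tau)/\delta$, the function $H_1$ is a pulse train on $(A_1,\delta)$.

**The answer.** The point $x_t$ lies in $a_{\tau_t}+\delta[0,1]$ and is at least $48\delta$ away from every other $a_\tau$. If $\tau_t$ is good, then $H_1(x_t)\ge1$ and $H_{T+1}(x_t)=H_T(x_{t+1})$ for all $T\ge1$. If $\tau_t$ is not good, then $H_T(x_t)=0$ for all $T\ge1$. Item 2 follows by induction. ∎

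### A.6 Encoding Length of the Reduction

Every operation uses one copy of the module it extends, and the reduction performs polynomially many operations. Choose each $\eta$ and $\eta'$ to be a power of two. Admissibility and tameness hold once its inverse exceeds the largest weight in use by a factor $2^{\mathrm{poly}}$, where the polynomial is in the length of the input word.

Offset removal gives its output the weight $1/\eta$ on a single trade. Every other output weight is obtained from earlier weights or absolute constants by addition and by multiplication with rationals of polynomial length that do not depend on earlier weights. So bit lengths grow by at most an additive polynomial per operation. The functions $\phi$ created in Lemma 1 are not used in later operations. Hence all shares and coefficients have polynomial length and are computed in polynomial time.

### A.7 Proof of Theorem 2: Proportional Mechanisms

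Stars denote the exact equilibrium, and unstarred quantities refer to the approximate one. Let
$$\Lambda=\max\Big\{1,\sup_{i,v}s_i^\dagger(v)\Big\},\qquad e_i=\sup_v|s_i^\dagger(v)-s_i^*(v)|,\qquad\beta_i=e_i+N\varepsilon\Lambda.$$
These are finite by induction from the leaves, since an accepted price is at most the buyer's threshold. The definition of an approximate equilibrium gives
$$|s_j-s_j^*|\le\beta_j,\qquad|D_{j,j}-D_{j,j}^*|\le\beta_j. \tag{6}$$

By proportionality, an accepting type contributes $\pi(j,i)p+\rho_jD_{j,j}$ to (1). Compare a price $p$ in either profile with the price $(p-\beta_j)_+$ in the other. A type that accepts both offers contributes at most $(\pi(j,i)+\rho_j)\beta_j$ less in the second.

Suppose a type accepts only the first offer. By (6), her second threshold is negative, so her first threshold and $p$ are both below $\beta_j$. Under the baseline, the same bound on the loss follows at once. With nonnegative valuations, exact thresholds are nonnegative, so the first profile is the exact one. Then $D^*_{j,j}\le s_j^*<\beta_j$ for this type, and the bound follows again. A type that accepts only the second offer causes no loss. Summing over the children of $i$,
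$$e_i\le\sum_j(\pi(j,i)+\rho_j)\beta_j.$$

Define $Z_r=1$, and $Z_j=1+\rho_jZ_i$ for each child $j$ of $i$. Then $1\le Z_j\le N$. The shares of trade $j$ sum to $\pi(j,i)Z_i\le1$, so $Z_i(\pi(j,i)+\rho_j)\le Z_j$. Hence
$$Z_ie_i\le\sum_j\big(Z_je_j+N^2\varepsilon\Lambda\big),$$
and induction gives $e_i\le N^3\varepsilon\Lambda$.

Fact 1 gives $s_i^*\le NR$. Therefore $\Lambda\le NR+\Lambda/2$, so $\Lambda\le2NR$ and $\beta_i\le4N^4R\varepsilon$. Both claims now follow from (6). ∎

### A.8 Proof of Proposition 1: Nonnegative Valuations

We reduce from Subset Sum with positive integers $a_1,\dots,a_n$ and target $0\le t\le\sum_k a_k$. Put $S=2(1+\sum_k a_k)$, $b=1/(2S(n+2))$ and $\lambda=b^2/2$. Let $h$ be the symmetric triangular density on $[-b,b]$, extended with period $1$.

**The market.** The chain is $r,i,j,0,1,\dots,n,\ell$. The valuations of $r$ and $i$ are independent and uniform on $[0,1]$. With $v$ denoting the parent's valuation, the other densities are:

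- for $j$: $5$ on $[0,\frac1{10}]$ and $\frac59$ on $(\frac1{10},1]$;
- for $0$: $1-\lambda+\lambda h(w)$;
- for $k=1,\dots,n$: $1-\lambda+\frac\lambda2\big(h(w-v)+h(w-v-a_k/S)\big)$;
- for $\ell$: $1-\lambda h(v-t/S)$ on $[0,\frac12)$ and $1+\lambda h(v-t/S)$ on $[\frac12,1]$.

All are $1$-log-Lipschitz. Set $\pi(j,i)=\frac12$. In trade $\ell$, the root has share $\frac12$, each of $j,0,\dots,n$ has share $c=1/(10(n+2))$, and $i$ has a share $c'$ chosen below. All other shares are zero.

**The downstream payment.** Player $n$ posts $\frac12$, with expected payment $\frac14(1+\lambda h(v_n-t/S))$. Trades $0,\dots,n$ are accepted almost surely, by the argument for Fact 2. Each of the players $0,\dots,n$ resets the valuation to a uniform one with probability $1-\lambda$. Hence $P=P_{\ell|j}$ is the constant
$$P=\tfrac14\big(1+\lambda(1-\lambda^{n+1})+\lambda^{n+2}E\big),\qquad E=\mathbb E\,h(Z-t/S).$$
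Here $Z$ is a uniformly random subset sum divided by $S$, plus $n+1$ independent triangular noises.

The sum of $n+2$ such noises has a symmetric unimodal density on $[-\frac1{2S},\frac1{2S}]$, whose value at $0$ is at least $1$. So $E=0$ if there is no solution, and $E\ge2^{-n}$ otherwise. Let $\bar P\in[\frac14,\frac12]$ be the value of $P$ at $E=2^{-n-1}$. Choose $c'$ so that $(c+2c')\bar P=\frac15$. Then $0<c'\le\frac25$, and the PRM is budget-feasible.

**The decision of $i$.** Let $\gamma=(c+2c')P$. Then $\gamma\le\frac25$, and $\gamma$ is above $\frac15$ if a solution exists and below $\frac15$ otherwise. Since $s_j(w)=w+cP$, player $i$ chooses a cutoff $\theta\in[0,1]$ to maximize $(\theta+\gamma)\Pr[v_j\ge\theta]$.

On $[\frac1{10},1]$, the maximum is $\frac5{36}(1+\gamma)^2$, with sale probability $\frac5{18}(1+\gamma)$. On $[0,\frac1{10}]$, the objective is $(\theta+\gamma)(1-5\theta)$.

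- If $\gamma>\frac15$, the latter is maximized at $\theta=0$, with value $\gamma>\frac5{36}(1+\gamma)^2$. So $j$ always buys.
- If $\gamma<\frac15$, the latter is at most $\frac1{20}(1+5\gamma)^2<\frac5{36}(1+\gamma)^2$. So $j$ buys with probability below $\frac13$.

The root sells almost surely, again by the argument for Fact 2. Thus $\mathrm{Rev}\ge\bar P/2$ if a solution exists, and $\mathrm{Rev}\le\bar P/6$ otherwise. The gap is at least $\frac1{12}>\frac2{25}$. ∎
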